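# MINIMUM CONCAVE COST SERIES PRODUCTION SYSTEMS WITH BACKLOGGING: FASTER ALGORITHMS AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an uncapacitated series system with $N$ facilities, $n$ periods, and concave non-decreasing costs that can be evaluated in unit time. Konno solved it in $O(Nn^4)$ operations when demands and backlogs occur only at the final facility. For the same demands, with backlogging allowed at any facility, we prove the following.

(i) An optimal schedule can be found in $O(Nn^{3.998})$ expected time, by a reduction to fast $(\min,+)$ matrix multiplication.

(ii) $O(Nn^3\log^2 n)$ evaluations, additions and comparisons suffice if the work of selecting them is not counted. For $N\ge14$, $\Omega(Nn^3)$ evaluations are necessary.

(iii) For $N\ge 14$, a fixed recursion of sums and minima needs $\Omega(Nn^4)$ operations in the worst case.

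Corresponding bounds hold for demands at any fixed number of facilities. There the lower bounds assume that the first 13 facilities have no market demand.

## 1. Introduction and Summary

Consider $N$ facilities in series over $n$ periods, each supplying the next. In period $i$, facility $k$ faces a known market demand $r_i^k\ge0$, produces $x_i^k$, holds $y_i^k$ and backlogs $w_i^k$. The corresponding costs $c_i^k,h_i^k,p_i^k$ are concave and non-decreasing on $[0,\infty)$, and are normalized to vanish at $0$. An evaluation of a cost, or an arithmetic operation on real numbers, counts as one step.

For demands at facility $N$ alone, Zangwill [14] gave an $O(Nn^4)$ algorithm without backlogging. Konno [7] kept this bound while allowing backlogs at facility $N$. For additional demands at one facility $k_0$, he indicated an $O(k_0n^7+Nn^4)$ algorithm, which becomes $O(n^6+Nn^4)$ when $k_0=1$.

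Later work widened the class of solvable systems. Erickson, Monma and Veinott [4] treated planar networks with demands on few faces. Ahmed, He, Li and Nemhauser [1] treated demands at all of a fixed number of facilities. Zhao and Zhang [15] gave a polynomial algorithm for a fixed number of facilities with demand, and showed the unrestricted problem NP-hard. Faster algorithms exist under further assumptions, such as Love's cost conditions [8] or two facilities with fixed-charge costs [9]. We know of no earlier reduction of the exponent 4 for general $N$ and general concave costs.

Let $J$ be the set of facilities that may have market demand, with $N\in J$. Throughout, $m=|J|$ is fixed. Put

$$m_k=|\{l\in J:l\ge k\}|,\qquad S(\gamma)=\sum_{k=1}^N n^{\gamma m_k+1}.$$

Our bounds are listed below. Backlogging may be allowed at any facilities. The lower bounds, including the one in the last line, assume $\min J\ge14$.

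| Measure | General $J$ | $J=\{N\}$ |
|---|---|---|
| Expected time | $O(S(2.998))$ | $O(Nn^{3.998})$ |
| Evaluations, additions and comparisons, selection not counted | $O(S(2)\log^2n)$ | $O(Nn^3\log^2n)$ |
| Evaluations | $\Omega(S(2))$ | $\Omega(Nn^3)$ |
| Fixed recursions of sums and minima | $\Theta(S(3))$ | $\Theta(Nn^4)$ |

Konno's terms $n^4$, $n^7$ and $n^6$ become $n^{3.998}$, $n^{6.996}$ and, by a separate count, $n^{4.998}$.

Section 2 reduces the problem to three $(\min,+)$ products per node. Reading the splitting of an interval as a matrix product is a familiar idea, as in Valiant [11]. The fast product is due to Alman and Vassilevska Williams [2], and its constants are far too large for practical use. The economical use of comparisons is due to Kane, Lovett and Moran [6].

Section 3 contains the main construction, which goes in the opposite direction. Despite concavity, one system with final demands can encode order $Nn$ unrelated minimum-weight triangle problems, each on order $n$ vertices. Section 4 derives the lower bounds from this. It also shows that every algorithm with an exponent below 4 gives a subcubic triangle algorithm, so a result of the kind in [2] is unavoidable. We do not determine the exact exponent of the running time.

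## 2. Series System with Backlogging at Every Facility

The problem is to

$$\text{(1)}\qquad \text{minimize}\quad\sum_{i=1}^n\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^k(y_i^k)+p_i^k(w_i^k)\}$$

subject to

$$\text{(2)}\qquad\begin{cases}y_i^k-w_i^k=y_{i-1}^k-w_{i-1}^k+x_i^k-x_i^{k+1}-r_i^k,\\ x_i^k,y_i^k,w_i^k\ge0,\qquad x_i^{N+1}=y_0^k=w_0^k=y_n^k=w_n^k=0.\end{cases}$$

Any of the $w_i^k$ may be required to vanish. Both models of [7] are special cases.

This is a flow problem on nodes $(i,k)$. A production arc enters $(i,k)$ from $(i,k-1)$, or from a common source if $k=1$. A holding arc leads from $(i,k)$ to $(i+1,k)$, and a backlog arc leads the other way. Some optimal flow is extreme, and a flow is extreme exactly when its positive arcs form a tree directed away from the source [4], [13].

Given such a tree, list the subtree of a node $v$ recursively in this order:

1. the subtree reached by the backlog arc leaving $v$;
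2. the node $v$;
3. the subtree reached by the production arc leaving $v$;
4. the subtree reached by the holding arc leaving $v$.

The subtrees of the source are listed in order of period.

**Theorem 1.** For every $k$, the tree nodes of facility $k$ appear in the list in increasing order of period.

**Proof.**

(i) The holding and backlog arcs of the tree divide its nodes at facility $k$ into components, which we call runs. Runs occupy disjoint intervals of periods, and each has exactly one node entered by a production arc. No arc returns to an earlier facility, so the subtree of this entry node meets facility $k$ in the run alone. By rules 1, 2 and 4, the run is listed in increasing order, without interruption by another run of facility $k$.

(ii) It remains to show that the runs are listed in order of their entry periods. For $k=1$ this holds by definition. For $k>1$, the subtree entered at $(i,k)$ is listed immediately after $(i,k-1)$, so it follows by induction on $k$. ∎

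Suppose facility $k$ has $n_k$ positive demands, numbered in order of period. A *position* is an integer vector $a=(a_1,\dots,a_N)$ with $0\le a_k\le n_k$. Let $R(a)$ be the sum, over all $k$, of the first $a_k$ positive demands of facility $k$. For $a\le b$, let $(a,b]$ consist of the demands numbered $a_k+1,\dots,b_k$ at each facility $k$.

By Theorem 1, every segment of the list contains a set of demands of the form $(a,b]$. In particular, the input to every node is $R(b)-R(a)$ for some $a\le b$. This extends the interval representations in Theorems 1 and 2 of [7].

We use matrices indexed by positions, with the product

$$(X\otimes Y)(a,b)=\min_e\{X(a,e)+Y(e,b)\}.$$

The identity $I$ is $0$ on the diagonal and $\infty$ elsewhere. For an arc with cost $g$, define

$$g[X](a,b)=\begin{cases}0,&a=b,\\ g(R(b)-R(a))+X(a,b),&a\le b,\ a\ne b,\\ \infty,&\text{otherwise.}\end{cases}$$

For a forbidden arc put $g[X]=I$.

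If $r_i^k=0$, put $E_i^k=I$. If $r_i^k$ is the $j$-th positive demand of facility $k$, put $E_i^k(a,b)=0$ when $a_k=j-1$, $b_k=j$ and all other coordinates agree. Its other entries are $\infty$.

**Algorithm.** (Series System with General Backlogging)

For $k=N,N-1,\dots,1$ compute

$$\text{(3)}\qquad\begin{aligned}V_i^k&=E_i^k\otimes c_i^{k+1}[F_i^{k+1}]&&(V_i^N=E_i^N),\\ B_{i+1}^k&=p_i^k[B_i^k\otimes V_i^k]&&(B_1^k=I),\\ H_i^k&=h_i^k[V_{i+1}^k\otimes H_{i+1}^k]&&(H_n^k=I),\\ F_i^k&=B_i^k\otimes V_i^k\otimes H_i^k.\end{aligned}$$

Return the entry in row $0$ and column $(n_1,\dots,n_N)$ of

$$\text{(4)}\qquad c_1^1[F_1^1]\otimes\cdots\otimes c_n^1[F_n^1].$$

We need two published results.

* **[2, Theorem 2].** The $(\min,+)$ product of real $s\times s$ matrices can be computed by an always correct randomized algorithm in $O(s^{2.998})$ expected time. Its only operations on real numbers are additions, subtractions and comparisons.
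* **[6, Corollary 1.9].** For $\mathcal H\subset\{-1,0,1\}^q$, there is a decision tree of depth $O(q\log q\log|\mathcal H|)$ that determines the signs of all $\langle h,z\rangle$, $h\in\mathcal H$, for any $z\in\mathbb R^q$. It asks only for signs of $\langle h,z\rangle$ and $\langle h-h',z\rangle$ with $h,h'\in\mathcal H$.

**Theorem 2.** The algorithm returns the optimal cost of (1)–(2). Let $M(s)\ge s^2$ be a non-decreasing bound on the time for one product of order $s$.

(a) An optimal schedule can be found in time $O\big(n\sum_kM((n+1)^{m_k})\big)$, and hence in $O(S(2.998))$ expected time.

(b) It can be found with $O(S(2))$ evaluations and $O(S(2)\log^2n)$ additions, subtractions and comparisons of real numbers, if the work of selecting these operations is not counted.

(c) If $J=\{1,N\}$ and facility 1 has no backlogging, it can be found in time $O((n^2+Nn)M(n+1))$, and hence in $O(n^{4.998}+Nn^{3.998})$ expected time.

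**Proof.**

(i) *The returned value is at least the optimum.* We claim that a finite entry $(a,b)$ of $V_i^k$, $B_i^k$, $H_i^k$ or $F_i^k$ has $a\le b$ and bounds the cost of some flow that delivers the demands $(a,b]$ from $(i,k)$.

This holds for $I$ and $E_i^k$. A product adds two flows, and $g[\cdot]$ adds flow on one arc. Concave costs that vanish at $0$ are subadditive, so both operations preserve the claim. The same argument applies to (4).

(ii) *The returned value is at most the optimum.* Take an optimal tree. At a tree node $(i,k)$, cut the list of its subtree into part 1, parts 2 and 3 together, and part 4. By Theorem 1, these pieces contain demand sets $(a,a']$, $(a',a'']$ and $(a'',b]$.

Include in the cost of each piece the arc that joins it to $(i,k)$. By induction from the leaves, the three costs are at least

$$B_i^k(a,a'),\qquad V_i^k(a',a''),\qquad H_i^k(a'',b).$$

Indeed, each tree arc carries exactly the demand of its subtree. A node entered by a backlog arc has no part 4, and a node entered by a holding arc has no part 1. An absent subtree corresponds to a zero diagonal entry. These are the cases in (3). Concatenating the subtrees of the source gives the assertion for (4).

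(iii) *Operation count.* The matrices of facility $k$ neither change nor depend on the coordinates below $k$. They can therefore be stored with order $s_k\le(n+1)^{m_k}$. Multiplication by $E_i^k$ only selects rows. Each node thus needs three products and $O(s_k^2)$ other steps. The required row of (4) takes $O(ns_1^2)$ steps. Finite entries are non-negative, so in a product $\infty$ may be replaced by a number exceeding twice the largest of them.

To recover a schedule, trace the minima backwards, discarding entries with $a=b$. At facility $k$, each of the $O(n)$ demands belongs to $O(n)$ traced entries. Each traced entry requires a scan of $s_k$ terms, which is within the stated bounds. This proves (a).

(iv) For (b), let $z$ list the finite entries of two factors $X,Y$ of order $s$. Let $\mathcal H$ consist of the forms

$$X(a,e)+Y(e,b)-X(a,e')-Y(e',b)$$

in these entries. Then $q\le2s^2$ and $|\mathcal H|\le s^4$. By [6], $O(s^2\log^2s)$ questions, each involving at most eight entries, identify a minimizing $e$ for every $(a,b)$. Another $s^2$ additions complete the product.

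(v) For (c), divide the matrices of facility 1 into blocks according to $(a_1,b_1)$. Here $F_i^1=V_i^1\otimes H_i^1$ and $H_i^1=h_i^1[F_{i+1}^1]$. By downward induction on $i$, a block of $F_i^1$ has a finite entry only if $a_1=b_1$, or $a_1$ is the number of positive demands of facility 1 before period $i$.

Hence $F_i^1$ and $H_i^1$ have $O(n)$ such blocks, while $V_i^1$ has at most one in each block column. Each period needs $O(n)$ products of order at most $n+1$, and (4) takes $O(n^4)$ steps. ∎

The ordinary product gives $O(S(3))$ in (a). The deterministic subcubic product of [3] gives $O(S(3-\delta))$ for some $\delta>0$, without randomization.

## 3. Series System with Embedded Triangle Problems

Let $K,d,G$ be positive integers, and put $t=2d+1$ and $Z=\{-d,\dots,d\}^m$. For each $1\le i\le K$ and $1\le u\le t$, let $\theta^1_{iu},\theta^2_{iu},\theta^3_{iu}$ be tables on $Z\times Z$ with real entries in $[-G,G]$. Define

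$$\text{(5)}\qquad\Delta(\theta)=\min_{i,u}\ \min_{a,e,b\in Z}\{\theta^1_{iu}(a,b)+\theta^2_{iu}(a,e)+\theta^3_{iu}(e,b)\}.$$

This is the least weight of a triangle in $Kt$ disjoint tripartite graphs.

**Theorem 3.** Suppose $\min J\ge4K+10$ and $n\ge(8m+3)t+14$. There is an instance of (1)–(2) with optimal cost $\Delta_0+\Delta(\theta)$, whichever backlog arcs are allowed. Its demands are integers, and neither they nor $\Delta_0$ depend on $\theta$. Every value of a cost function depends on at most two table entries. At an integer argument it is a constant, or a constant plus one entry.

The idea is that an arbitrary table becomes concave when a large square is subtracted from it. The squares would then decide the optimum, so we arrange for them to cancel.

**Proof.** We use $4K+9+m$ facilities, of which the last $m$ have demands. Further facilities can be inserted above these or between the demand facilities by subdividing production arcs. Further periods can be left empty.

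Until step (vii), only the arcs named below are present, and costs may be negative. There are no backlog arcs. A *chute* is a path of production arcs within one period.

(i) *The demands.* Call the last $m$ facilities levels $1,\dots,m$. Put

$$\beta=16m^2d^2,\quad \sigma_k=\beta^{m-k},\quad Q=\beta^m,\quad f=2dQ^3+1,$$

$$(\tau_0,\dots,\tau_9)=(0,1,1,1,0,Q,0,Q^2,Q^2,0).$$

Let $T=3t+4$. From period $T+2$ on, time is divided into blocks $0,\dots,8$. Block 0 is a single period. Block $j\ge1$ consists of consecutive *windows* $(j,1),\dots,(j,m)$, followed by one more period. Each window has $t$ periods, labelled $-d,\dots,d$.

Level $k$ has all holding arcs from block 0 on. It can produce only in block 0 and in the windows $(j,k)$. Its demand is $\tau_j\sigma_k$ in each period of window $(j,k)$, is $f+1$ in the last period of each block, and is zero otherwise. Let $R$ be the total demand.

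(ii) *The supply network.* The first $4K+9$ facilities are, in order,

$$\text{lane }8;\quad U_1,C_1,L_1,D_1;\ \dots;\ U_K,C_K,L_K,D_K;\quad\text{lanes }7,6,\dots,0.$$

Lane $j$ has holding arcs from a starting period until the end of window $(j,1)$. In each period of that window, a chute leads from lane $j$ to level 1. For $j=0$, read block 0 in place of the window. The starting periods of lanes $0,\dots,8$ are

$$1,\ 2,\ T,\ T+1,\ 3,\ T,\ T,\ T,\ 1.$$

The source feeds lane 8 in period 1 only. Facility $U_1$ has holding arcs from period 1 to period 3. We also include these chutes:

| Period | Chute |
|---|---|
| $1$ | lane 8 to lane 0 |
| $2$ | $U_1$ to lane 1 |
| $T$ | $L_1$ to lane 5 |
| $T$ | lane 4 to lane 2 |
| $T+1$ | lane 4 to lane 3 |

Call period $c+3$ *column* $c$, so that period $T$ is column $3t+1$. Call $U_i,C_i,L_i,D_i$ *layer* $i$. Each $U_i$ has holding arcs from column $0$ to column $3t$, and each $L_i$ from column $0$ to column $3t+1$. For $0\le u\le t$, *shaft* $u$ is a chute from $U_1$ to lane 4 in column $3u$.

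Between shafts $u-1$ and $u$, layer $i$ contains the *cell* $(i,u)$ of Fig. 1. Three of its arcs are called top, left and right.

```
column    3u-3      3u-2       3u-1        3u
U_i   ---> o ------> o -------> o -------> o --->
           |         | top                 |
C_i        o         o -------> o          o
           |         | left     | right    |
L_i   ---> o ------> o -------> o -------> o --->
           |         |                     |
D_i        o         o -------> o -------> o
           |                               |
```

*Fig. 1. Cell $(i,u)$. Vertical arcs point downward.*

The chutes from lane $j$ to level 1 pass other facilities only after their holding arcs have ended. Thus level 1 is supplied in block $j$ by lane $j$ alone.

Let *lot* $[j,j']$ be the production of level 1 in blocks $j,\dots,j'-1$. In every feasible flow:

* the holding arc of $U_1$ leaving period 1 carries $[1,8]$;
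* the arc from lane 7 to lane 6 in period $T$ carries $[5,7]$;
* the holding arc of lane 4 leaving period $T$ carries $[3,5]$.

Lot $[2,8]$ enters column 0 at $U_1$. It divides into the *early lot* $[2,5]$, which must reach lane 4, and the *late lot* $[5,8]$, which must reach lane 7 in period $T$.

(iii) *Forcing one production per window.* We define four auxiliary costs $\Pi_0,\dots,\Pi_3$ and minimize them lexicographically over extreme flows. A *charge* is a fixed cost paid when an arc is used.

For each window $(j,k)$, $\Pi_0$ has unit cost 1 on the holding arc of level $k$ entering block $j$. It also charges $f-\tau_j\sigma_k(x+d)\ge1$ for production at level $k$ at label $x$.

If the window is unused, that holding arc carries at least $f+1$. If its earliest used label is $x$, the arc carries at least $\tau_j\sigma_k(x+d)$. So each window contributes at least $f$, and at least $f+1$ unless exactly one label is used.

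Suppose exactly one label $\xi_{jk}$ is used in each window, and write $\xi_j=(\xi_{j1},\dots,\xi_{jm})\in Z$. In an extreme flow, a producing node receives no stock. Production in window $(j,k)$ therefore covers the demand of level $k$ until its next production, together with the production in window $(j,k+1)$ if $k<m$. It follows that each window contributes exactly $f$ to $\Pi_0$. It also follows that production at level $k$ in block $j$ is a constant $\kappa_{jk}$ plus

$$\text{(6)}\qquad Y_{jk}=\sum_{l\ge k}\sigma_l(\tau_{j+1}\xi_{j+1,l}-\tau_j\xi_{jl}),$$

where $\xi_0=\xi_9=0$.

Put $X(a)=\sum_k\sigma_ka_k$ and $X_j=\tau_jX(\xi_j)$. By (6), lot $[j,j']$ has the positive size

$$\text{(7)}\qquad\kappa[j,j']+X_{j'}-X_j,$$

where $\kappa[j,j']$ is a constant.

(iv) *Forcing the division to occur in one cell.* In an extreme flow, the early and late lots each follow a single path. Let their sizes be $z'$ and $z''$, so that $1\le z',z''<R$.

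$\Pi_1$ charges 1 for each arc from a $U_i$ to $C_i$ in columns $0,\dots,3t$. The early lot alone forces $\Pi_1\ge K$. Suppose equality holds, and that the late lot reaches column $3t+1$ along $L_i$. Then both lots use the same arc from $U_i$ to $C_i$, and their paths coincide up to it. Say this arc belongs to shaft $u$ or to cell $(i,u)$.

$\Pi_2$ charges 1 for each holding arc of $L_1,\dots,L_K$ that leaves a shaft. It also charges $v$ for the last arc of shaft $v$. The late lot pays at least $t-u+1$, and the early lot ends in a shaft $v\ge u$. Hence $\Pi_2\ge t+1$. If equality holds, the early lot ends in shaft $u$, and no charged holding arc is used outside layer $i$.

$\Pi_3$ charges $2R$ for each shaft arc from an $L$ facility to a $D$ facility, and $2R+1$ for each top arc. It has unit cost $-2$ on each right arc. It has unit cost $2$ on the arc entering lane 7 in period $T$, and we count this amount $2z''$ with layer $i$.

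Assume $\Pi_1=K$ and $\Pi_2=t+1$. In a layer other than $i$, a path that enters by a shaft stays in it and pays $2R$. A path that uses a top arc pays at least $2R+1$. Indeed, it can gain at most $2R$ on the right arc, and must then pay $2R$ to descend the next shaft.

In layer $i$, entering by the shaft costs $2R+2z''>2R+1$. Entering by the top arc costs $2R+1$, with two possible additions:

* $2z''>0$ if the late lot avoids the right arc;
* at least $2R-2z'>0$ if the early lot joins shaft $u$ at $L_i$ rather than at $D_i$.

Thus $\Pi_3\ge2RK+1$. At equality, the top, left and right arcs of one cell carry $[2,8]$, $[2,5]$ and $[5,8]$ respectively, and no other top, left or right arc is used.

Call an extreme flow *regular* if

$$(\Pi_0,\Pi_1,\Pi_2,\Pi_3)=(8mf,\ K,\ t+1,\ 2RK+1).$$

Every choice of $\xi_1,\dots,\xi_8$ and of a cell $(i,u)$ occurs in a regular flow. To see this, send $[2,8]$ down shaft 0, along $U_i$ and through the top arc. Send the early lot through the left arc, along $D_i$ and down shaft $u$. Send the late lot through the right arc and along $L_i$.

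The $\Pi_l$ are integers on extreme flows. For a sufficiently large integer $\Lambda$, the cost

$$\Pi=\Lambda^3\Pi_0+\Lambda^2\Pi_1+\Lambda\Pi_2+\Pi_3$$

is therefore constant on regular flows, and at least 1 larger on all other extreme flows.

(v) *Forcing opposite labels.* Let $W_{jk}$ and $P_{jk}$ be arbitrary functions of a label. Give production of $z>0$ units at level $k$, at label $x$ of window $(j,k)$, the cost $W_{jk}(x)+P_{jk}(x)(z-\kappa_{jk})$. On regular flows these costs total

$$\text{(8)}\qquad\sum_{j=1}^8\sum_{k=1}^m\{W_{jk}(\xi_{jk})+P_{jk}(\xi_{jk})Y_{jk}\}.$$

Call a function of the form (8) *realizable*. Such functions form a linear space. Define

$$\ell(a,b)=\sum_k(a_k+b_k)^2+2\sum_{k<l}\frac{\sigma_l}{\sigma_k}a_k(b_l-a_l),\qquad\rho(a)=\ell(a,-a).$$

On $Z\times Z$, the second term of $\ell$ is at most $2m^2d^2/\beta=1/8$ in absolute value. Hence $|\rho|\le1/8$. Also $\rho(-a)=\rho(a)$.

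For $j=1,2,7$ we have $\tau_j=\tau_{j+1}$. The choice $P_{jk}(x)=2x/(\tau_j\sigma_k)$ then gives $\ell(\xi_j,\xi_{j+1})$, up to terms in a single label. The functions $W$ absorb those terms, so $\ell(\xi_j,\xi_{j+1})$ is realizable.

For $j=3,5,8$ we have $\tau_{j+1}=0<\tau_j$. By (6), every function

$$\sum_{k<l}\phi_k(\xi_{jk})\sigma_l\xi_{jl}+\sum_k\psi_k(\xi_{jk})$$

is then realizable. This includes $\rho(\xi_j)$ and $X_j^2$.

Consequently

$$\Psi=\ell(\xi_1,\xi_2)+\ell(\xi_2,\xi_3)+\ell(\xi_7,\xi_8)-2\rho(\xi_3)-\rho(\xi_8)$$

is realizable. It vanishes when

$$\text{(9)}\qquad\xi_1=\xi_3=-\xi_2,\qquad\xi_7=-\xi_8,$$

and is at least $1-6/8=1/4$ otherwise.

(vi) *Inserting the tables.* Mark the three arcs listed in (ii), and all top, left and right arcs. Each marked arc is associated with a lot $[j,j']$, as in (ii) and (iv). A regular flow uses exactly six marked arcs.

Since $\beta>2d$, the map $X$ is injective on $Z$, and $|X|<Q/2$. Each of the numbers

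$$Q^2X(b)-X(a),\qquad QX(e)-X(a),\qquad Q^2X(b)-QX(e)$$

therefore determines its two arguments. By (7), the sizes of $[2,8]$, $[2,5]$ and $[5,8]$ determine $(\xi_2,\xi_8)$, $(\xi_2,\xi_5)$ and $(\xi_5,\xi_8)$ respectively.

On the top, left and right arcs of cell $(i,u)$, let $\vartheta(z)$ be the entry of $\theta^1_{iu}$, $\theta^2_{iu}$ or $\theta^3_{iu}$, respectively, determined by the size $z$. Put $\vartheta(z)=0$ for all other integers $z$, and on the other three marked arcs. For each marked arc define

$$\varphi(z)=3GR^2-2G(z-\kappa[j,j'])^2+\vartheta(z),\qquad z=0,1,\dots,R,$$

and interpolate linearly. Then $\varphi\ge0$. Its second differences are at most $-4G+4G=0$, so it is concave. Give the arc cost $\varphi(z)$ for $z>0$ and cost $0$ for $z=0$.

Consider a regular flow satisfying (9). Its six squares add up to

$$(X_8+X_2)^2+(X_8-X_2)^2+(X_5+X_2)^2+(X_5-X_2)^2+(X_8+X_5)^2+(X_8-X_5)^2,$$

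which equals $4(X_3^2+X_5^2+X_8^2)$. Add the realizable cost $8G(X_3^2+X_5^2+X_8^2)$. The squares cancel, and what remains is

$$18GR^2+\theta^1_{iu}(\xi_2,\xi_8)+\theta^2_{iu}(\xi_2,\xi_5)+\theta^3_{iu}(\xi_5,\xi_8).$$

(vii) *Completing the instance.* Add $\lambda'\Psi$, with $\lambda'$ so large that a cheapest regular flow satisfies (9). Then add $\lambda\Pi$, with $\lambda$ so large that a cheapest extreme flow is regular and all fixed charges in the windows are non-negative. All costs are now concave on $[0,R]$, and the optimum is a constant plus $\Delta(\theta)$.

Next add one large unit cost to every arc, so that all costs become non-decreasing. Every path from the source to node $(i,k)$ has $i+k-1$ arcs, so the objective changes by a constant. Continue each cost as a constant beyond $R$.

Finally, restore each omitted arc with a fixed charge exceeding the cost of every regular flow. No optimum uses such an arc.

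All these constants can be chosen using only the bounds $z\le R$ and $|\vartheta|\le G$. They are therefore independent of $\theta$. For fixed $m$, they are rationals whose numerators and denominators are polynomially bounded in $K,t,G$. ∎

## 4. Lower Bounds for the Series System

For given demands, a *pure recursion* is a fixed sequence of operations, each taking the sum or the minimum of two earlier values. It starts from real constants and from values of the cost functions at sums of demands. It must return the optimal cost for all admissible cost functions. The algorithms of [7] and [14] are pure recursions, and so is (3)–(4) with the ordinary product.

**Theorem 4.** Suppose $\min J\ge14$ and $n$ is sufficiently large. The following hold whichever backlog arcs are allowed.

(a) An always correct algorithm that learns the costs by evaluating them needs $\Omega(S(2))$ evaluations in the worst case to find the optimal cost.

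(b) For some demands, every pure recursion takes $\Omega(S(3))$ minima.

(c) Suppose that for one such fixed $J$ the problem can be solved in $O(n^\alpha)$ time. Then the least weight of a triangle in an $s$-vertex graph with polynomially bounded integer weights can be found in time $O(s^2+s^{3\alpha/(3m+1)}\log s)$.

The counting in (b) follows Schnorr [10] and Jerrum and Snir [5]. The division into groups in (c) is standard; see [12].

**Proof.** Since $S(\gamma)\le\sum_{l\in J}l\,n^{\gamma m_l+1}$ and $m$ is fixed, it suffices in (a) and (b) to obtain each term of this sum as a lower bound. Setting earlier demands to zero, we may assume $l=\min J$. Apply Theorem 3 with $G=1$, with $K=\lfloor(l-10)/4\rfloor=\Omega(l)$, and with the largest admissible $t=\Omega(n)$.

(i) Run the algorithm with $\theta=0$. Suppose some table entry is involved in none of its evaluations. Changing that entry to $-1$ leaves the run unchanged but lowers the optimum, a contradiction. There are $3Kt^{2m+1}$ entries, and an evaluation involves at most two. This proves (a).

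(ii) Each input of a pure recursion is a constant, or a constant plus one entry of $\theta$. For $\theta$ near $0$, every computed value therefore equals its value at $0$ plus

$$\min_{v\in A}\langle v,\theta\rangle,$$

where $A$ is a finite set of non-negative integer vectors. For an input, $A$ is a singleton. A sum has the set $A'+A''$, and a minimum whose operands agree at $0$ has the set $A'\cup A''$. Any other minimum copies one operand near $0$, and we remove it. We also remove operations that do not lead to the output.

By Theorem 3, the output set $A^*$ has the same convex hull as the incidence vectors of the $Kt^{3m+1}$ triangles in (5). The convex hull of a set of 0–1 vectors contains no other integer point. Hence $A^*$ consists exactly of these triangles.

Each remaining set $A$ has a *shift* $w$ with $A+w\subset A^*$. If $A$ contains distinct vectors $v,v'$, the shift is unique. For if $w'\neq w$ were another, the triangle $v+w'$ would lie in the union of the triangles $v+w$ and $v'+w'$ and differ from both. But it would share two edges with one of them, and two edges determine a triangle.

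Now trace a triangle backwards from the output, writing it as $v+w$ with $v$ in the current set and $w$ its shift. At a sum, pass to an operand whose set is not a singleton. At a minimum, pass to an operand containing $v$, unless that operand is the singleton $\{v\}$, in which case stop.

Inputs are singletons, so the trace stops at a minimum. That minimum and its singleton operand determine $w$ and $v$. There are therefore at least $Kt^{3m+1}/2$ minima, which proves (b).

(iii) Let $g\ge3$ be the least odd integer with $g^{3m+1}\ge s$, and put $K=1$ and $t=g^3$. Pad the graph with isolated vertices and divide it into $g$ groups of $t^m$ vertices. Give non-edges and loops a large weight. Assign the $t$ ordered triples of groups to the $t$ cells. Then $\Delta(\theta)$ gives the required weight.

The tables need not be copied. A cost is evaluated in $O(\log s)$ steps by locating its argument between two integers, reading their digits, and looking up at most two weights. The constant $\Delta_0$ is obtained from one regular flow satisfying (9). Since $n=O(t)=O(s^{3/(3m+1)})$, (c) follows. ∎

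Thus Konno's bounds $O(Nn^4)$ and $O(k_0n^7+Nn^4)$ are optimal among pure recursions when $N\ge14$ and $k_0\ge14$ respectively, while Theorem 2(a) is polynomially faster. Under the same conditions, Theorem 2(b) is optimal within a factor $O(\log^2n)$. Turning that count into a running time would be a major advance, since by Theorem 4(c) with $m=1$ it would give minimum-weight triangles in time $s^{9/4+o(1)}$.
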